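# Self-Normalized Inequalities for Time Series with the Gaussian Constant and the Exact Dependence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan (2025) proved self-normalized inequalities for the mean of $\tilde\phi$- and $\tau$-mixing processes whose leading terms carry the Bernstein constant $\sqrt{2\log(2/\alpha)}$. We replace this constant by the Gaussian quantile, which is optimal, and obtain coverage at least $1-\alpha$ at every sample size. The radius is a closed-form function of a block sample variance, needs no stationarity, and requires weaker dependence and moment conditions. We then determine exactly how much dependence an interval with guaranteed coverage can allow while attaining the Gaussian width at every stationary process that obeys the invariance principle. For $\tilde\phi$-mixing, the necessary and sufficient rate is $o(r^{-1/2})$. For $\tau$-mixing with moments of order $q>2$, it is $o(r^{-(q-1)/(q-2)})$. Only coefficients of single observations are needed. Both statements are cases of a characterization for $L^p$-mixingales. An application gives a risk bound for forecasting rules with possibly unbounded losses.

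## 1 Introduction

A confidence bound for the mean of a time series should hold at the sample size at hand, and its width should reflect the variability of the series actually observed. The first demand concerns the worst process in a model, while the second concerns the true one. We ask when the two can be reconciled at no first-order cost.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. An interval is *honest* over a class if it covers the mean with probability at least $1-\alpha$ for every $n\ge2$ and every process in the class. The interval $\bar X_n\pm L_n$ is *efficient* at a process with long-run variance $\sigma^2$ if
$$\sqrt n\,L_n\xrightarrow{\mathbb P}z_\alpha\sigma. \tag{1}$$
Yuan (2025) calls it *sharp* if (1) holds with $\sqrt{2\log(2/\alpha)}$ in place of $z_\alpha$. For $\alpha=0.05$, the two constants are $1.96$ and $2.72$.

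Sections 1.1 and 1.2 describe earlier work, and Section 1.3 lists our results.

### 1.1 Inequalities for Dependent Data

The closest work is Yuan (2025). Its Theorems 4–6 give sharp inequalities under $\tilde\phi$- and $\tau$-mixing, and so cover processes that are not strongly mixing. They require decay rates for coefficients of pairs or longer vectors and, in the unbounded case, more than four moments.

Mirzaei et al. (2025) treat $\beta$-mixing sequences. Jerison (2026) and Banerjee and Alquier (2026) use regeneration. Alquier and Doukhan (2026) estimate the dependence of a chain with infinite memory, with validity beyond an unknown sample size. Normal approximations for Studentized sums of stationary sequences are given by Fan et al. (2020) and Jirak (2025), among others. To our knowledge, the dependence classes that admit honest and efficient intervals have not been identified.

### 1.2 Efficient Intervals With Guaranteed Coverage

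For bounded i.i.d. data, Romano and Wolf (2000) constructed an honest efficient interval and showed that its width is optimal. Later constructions include Austern and Mackey (2022) and Ming et al. (2026).

Building on the betting intervals of Waudby-Smith and Ramdas (2024), Martinez-Taboada and Ramdas (2026) obtained honesty for bounded sequences with a constant conditional mean, and efficiency at i.i.d. laws. Ramdas and Martinez-Taboada (2026) replaced boundedness by a bound on a conditional moment. A constant conditional mean rules out autocorrelation. We use a device from each of these two papers, as indicated below.

### 1.3 Our Contributions

- **C1 (The Gaussian constant from a block sample variance).** Theorem 2 gives a closed-form radius that is honest and efficient without stationarity. Its dependence and moment conditions follow from those in part (ii) of each of Yuan's Theorems 4, 5 and 6.
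- **C2 (The exact dependence threshold).** Theorems 3 and 4 are the main results. Honest efficient intervals exist over a mixingale class if and only if its coefficients satisfy condition (D) below. If (D) fails, no finite constant can replace $z_\alpha$ in (1), even at i.i.d. laws.
- **C3 (Forecasting).** Corollary 2 bounds the risk of a forecasting rule at the nominal level for every $n\ge2$, with the Gaussian constant and any moment of order above two.

## 2 Self-Normalized Inequalities With the Gaussian Constant

Section 2.1 treats martingale differences and Section 2.2 treats autocorrelated sequences. All proofs are in Appendix A.

### 2.1 Martingale Differences

For a martingale difference sequence (MDS) $(\zeta_i)$, write $M_n=\sum_{i\le n}\zeta_i$, $[M]_n=\sum_{i\le n}\zeta_i^2$ and $J=\max_{i\le n}|\zeta_i|$.

**Theorem 1.** *For every MDS and all deterministic $s,z,t\ge0$ and $\rho>0$,*
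$$\mathbb P\Big(\big|\sqrt{[M]_n}-s\big|\le\rho,\ \ M_n>z(s+2\rho)+t\sqrt{4\rho s+5\rho^2}\Big)\le\bar\Phi(z)+\bar\Phi(t)+\frac{3\,\mathbb EJ}{\rho}.$$

The proof evaluates a Gaussian potential at the realized quadratic variation, as Ramdas and Martinez-Taboada (2026, Section 2.4) do. The method belongs to the tradition of Bolthausen (1982). Here the Taylor remainders telescope along each path, so no conditional moment is needed. The only error term involves the largest jump, as in the central limit theorem of McLeish (1974).

**Corollary 1.** *If $|\zeta_i|\le b$ and the predictable quadratic variation at time $n$ is deterministic, then, for $z,t\ge0$ and $\rho>0$,*
$$\mathbb P\Big(M_n>z\sqrt{[M]_n}+2t\sqrt\rho\,[M]_n^{1/4}+3(z+t)\rho\Big)\le\bar\Phi(z)+\bar\Phi(t)+\frac{4b}\rho.$$

These are the hypotheses of Yuan's Theorem 1. The choice $\rho=bn^{1/4}$, $t=\sqrt{\log n}$ yields the Gaussian constant.

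### 2.2 Weakly Dependent Sequences

#### 2.2.1 Dependence Conditions

Let $(X_i)_{i\ge1}$ have a common mean $\mu$, and put $Y_i=X_i-\mu$ and $S_i=Y_1+\dots+Y_i$. Write $\mathbb E_i$ for conditional expectation given $\mathcal F_i=\sigma(X_1,\dots,X_i)$, with $\mathcal F_0$ trivial. Throughout,
$$2<q\le\infty,\qquad 1\le p\le q,\qquad \beta=\frac{1-2/q}{1-1/q},\qquad \frac1\infty=0.$$

**Definition 1.** For a non-increasing sequence $\theta\ge0$, the class $\mathcal P(p,q,\theta)$ consists of the processes satisfying
$$\|Y_i\|_q\le1,\qquad\|\mathbb E_iY_{i+r}\|_p\le\theta(r)\qquad(i,r\ge1).$$
A process has *pair bound* $\theta_2$ if $\|\mathbb E_i[Y_jY_k]-\mathbb E[Y_jY_k]\|_1\le\theta_2(r)$ whenever $r\ge1$ and $i+r\le j\le k$.

The condition involving $\theta$ is the $L^p$ form of the mixingale condition of McLeish (1975). Any known moment bound is reduced to $1$ by rescaling, and the bounds $\theta=1$ and $\theta_2=2$ then always hold.

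**Definition 2** (Dedecker and Prieur, 2005; Yuan, 2025). For a $\sigma$-algebra $\mathcal M$ and a random vector $U$, let
$$\tilde\phi(\mathcal M,U)=\sup_u\big\|\mathbb P(U\le u\mid\mathcal M)-\mathbb P(U\le u)\big\|_\infty,$$
$$\tau(\mathcal M,U)=\mathbb E\sup_f\Big|\int f\,d\mathbb P_{U|\mathcal M}-\int f\,d\mathbb P_U\Big|,$$
where $f$ ranges over functions that are $1$-Lipschitz for the $\ell^1$ norm. For a process $(Z_i)$, take $\mathcal M=\sigma(Z_j:j\le i)$ and $U=(Z_{j_1},\dots,Z_{j_l})$, with $i+r\le j_1<\dots<j_l$ and $l\le k$. Then $\tilde\phi_k(r)$ and $\tau_k(r)$ are the suprema of $\tilde\phi(\mathcal M,U)$ and $\tau(\mathcal M,U)/l$ over these choices.

The following translation is essentially contained in Yuan's Lemmas A.6 and A.9.

**Proposition 1.** *Let $X_i=h(Z_i)$ have a common mean and satisfy $\|Y_i\|_q\le1$.*

*(i) If $q=\infty$ and $h$ has total variation $V$, one may take $p=\infty$, $\theta=V\tilde\phi_1$ and $\theta_2=3V^2\tilde\phi_2$.*

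*(ii) If $h$ is $L$-Lipschitz, one may take $p=1$, $\theta=L\tau_1$ and $\theta_2=6(L\tau_2)^\beta$.*

#### 2.2.2 Inequalities

For $2\le m\le n$, let $n_j=\lfloor jn/m\rfloor$ and $B_j=\{n_{j-1}+1,\dots,n_j\}$. Each block has at most $l=\lceil n/m\rceil\le2n/m$ elements.

**A closed-form radius.** Put $c(0)=1$ and $c(r)=\theta(r)^\beta$ for $r\ge1$, and define
$$\hat\sigma_n^2=\frac1n\sum_{j=1}^m\Big(\sum_{i\in B_j}(X_i-\bar X_n)\Big)^2,\qquad C=2\sum_{r=0}^nc(r),\qquad\omega(u)=\sum_{r=0}^n\min\{c(r),u\},$$
$$\Gamma=\frac{4C}{m^{1/4}}+6\,\omega\big((4/\sqrt m)^{1-2/q}\big)+\frac8l\sum_{d=1}^l\omega(\theta_2(d)),\qquad\Delta_n=\sqrt\Gamma+\frac m{\sqrt n}\sum_{r=1}^l\theta(r).$$
For $z,t\ge0$ and $x>0$, let
$$L_n=\frac{z\hat\sigma_n+2t\sqrt{x\hat\sigma_n}+(3z+4t+1)x}{\sqrt n\,\big(1-(z+t)\sqrt{2/m}\big)}, \tag{2}$$
with $L_n=\infty$ if the denominator is not positive.

**Theorem 2.** *Consider the members of $\mathcal P(p,q,\theta)$ with pair bound $\theta_2$.*

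*(i) Each of the events $\{\pm(\bar X_n-\mu)>L_n\}$ has probability at most $\bar\Phi(z)+\bar\Phi(t)+4\Delta_n/x$. This bound equals $\alpha/2$ for*
$$\delta=\min\{\alpha/8,\sqrt{\Delta_n}\},\qquad x=4\Delta_n/\delta,\qquad\bar\Phi(t)=\delta,\qquad\bar\Phi(z)=\alpha/2-2\delta. \tag{3}$$

*(ii) Suppose that $\sum_r\theta(r)^\beta<\infty$, $\theta_2(r)\to0$, $m\to\infty$ and $m=o(\sqrt n)$. With the choice (3) and $\sigma_n^2=\operatorname{Var}(S_n)/n$,*
$$\sqrt n\,L_n-z_\alpha\sigma_n\xrightarrow{\mathbb P}0,$$
*uniformly over these processes.*

Uniformity allows the function $h$ in Proposition 1 to change with $n$. The variances $\sigma_n^2$ need not converge, and the pair bound may vanish arbitrarily slowly.

**A radius under minimal assumptions.** We now drop the pair bound and the summability. The class then contains every MDS bounded by $1$. For such sequences, a fixed multiple of $\sqrt{[M]_n}$ is not a valid bound, by the stopping argument in Yuan's Proposition 1. A different normalization is therefore needed. The relevant condition is
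$$\begin{cases}\theta(r)=o(r^{-a}),\quad a=\dfrac{1/p-1/q}{1-2/q},&\text{if }p<2,\\[2mm] \sum_{j=N}^{2N}2^{j/2}\theta(2^j)\to0\ \text{ as }N\to\infty,&\text{if }p=2,\\[1mm] \theta(r)=o(r^{-1/2}),&\text{if }p>2.\end{cases}\tag{D}$$

Let $\mathbb D=\{1,2,4,\dots\}$ and $e_\lambda=\lambda/p+(1-\lambda)/q$. Define
$$D_n=n^{1/q}+\sum_{d\in\mathbb D,\ d\le n}2d\,\inf_\lambda\frac{(2n/d)^{e_\lambda}\,\theta(d)^\lambda}{1-e_\lambda}, \tag{4}$$
where the infimum is over $\lambda\in[0,1]$ with $e_\lambda<1$, and $0^0=1$. For this construction, take
$$m=\max\big\{2,\lfloor(\sqrt n/D_n)^{1/3}\rfloor\big\},\qquad m_0=\lfloor\sqrt m\rfloor,\qquad k=n_{m_0},\qquad H=\frac\alpha{4m^2D_n}.$$
The first $m_0$ blocks supply the pilot variance
$$\tilde\sigma^2=\frac1k\sum_{j\le m_0}\Big(\sum_{i\in B_j}(X_i-\bar X_k)\Big)^2.$$
With $\psi=\varphi\circ\Phi^{-1}$, define stakes on $(0,1)$ by
$$g_j(u)=\min\Big\{H,\ \frac{\psi(u)}{\tilde\sigma\sqrt{n-n_{j-1}}}\Big\}\quad(m_0<j<m),\qquad g_m(u)=H,$$
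where division by zero gives $\infty$. For a candidate mean $\nu$, start from $K_k(\nu)=\frac\alpha2(1-\frac1m)$ and set
$$K_i(\nu)=K_{i-1}(\nu)+g_j\big(K_{n_{j-1}}(\nu)\big)(X_i-\nu),\qquad i\in B_j,\ j>m_0. \tag{5}$$
This wealth process is frozen as soon as it leaves $(0,1)$, also inside a block. Let
$$\underline\mu=\sup\{\nu:K_n(\nu)\ge1\},$$
and let $-\overline\mu$ be the same statistic computed from $(-X_i)$. Finally, put
$$L_n^*=\max\{\bar X_n-\underline\mu,\ \overline\mu-\bar X_n,\ 0\}.$$

**Theorem 3.** *Let $(X_i)$ belong to $\mathcal P(p,q,\theta)$.*

*(i) For every $n\ge2$, the radius $L_n^*$ is finite, and each of the events $\{\pm(\bar X_n-\mu)>L_n^*\}$ has probability at most $\alpha/2$.*

*(ii) Suppose that (D) holds. If the process is strictly stationary and*
$$\big(S_{\lfloor nt\rfloor}/\sqrt n\big)_{0\le t\le1}\Rightarrow\sigma W \tag{6}$$
*for some $\sigma>0$ and a standard Brownian motion $W$, then $\sqrt n\,L_n^*\xrightarrow{\mathbb P}z_\alpha\sigma$.*

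Condition (6) concerns the true process only, and no rate is required. For ergodic stationary members, it holds with some $\sigma\ge0$ if $\sum_r\theta(r)^\beta<\infty$ (Dedecker and Rio, 2000), or if $p\ge2$ and $\sum_r\theta(r)/\sqrt r<\infty$ (Peligrad and Utev, 2005). The case $\theta=0$ covers stationary ergodic GARCH sequences with a known $q$-th moment bound, an extension raised in Yuan's conclusions.

The stake $\psi$, and the use of one variance estimate for all candidates to obtain monotonicity in $\nu$, come from Martinez-Taboada and Ramdas (2026). Under autocorrelation, the wealth is no longer a supermartingale. We keep the stake constant within blocks while checking for exit after every observation, which limits the cost of dependence and overshoot to $2mHD_n$. The large stake in the last block forces an exit with probability tending to one. By monotonicity, both endpoints can be found by bisection.

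**The converse.** Write $|I|$ for the length of an interval $I$.

**Theorem 4.** *Let the intervals $I_n=I_n(X_1,\dots,X_n)$ be honest over the strictly stationary, finitely dependent members of $\mathcal P(p,q,\theta)$.*

*(i) If (D) fails, there are $c_0>0$ and infinitely many $n$ such that, for every i.i.d. sequence with values in $[0,1/2]$,*
$$\mathbb P\big(\sqrt n\,|I_n|\ge c_0\big)\ge\tfrac12-\alpha.$$

*(ii) For $p=1$, statement (i) persists if honesty is required only over those of these members with $\tau_\infty\le\theta$. For $p=q=\infty$, it persists if honesty is required only over those with values in $[0,1]$ and $\tilde\phi_2\le\theta$.*

*(iii) For every $\theta$, if $\mathbb P(\sqrt n\,|I_n|\le2c_1\sigma)\to1$ under i.i.d. Bernoulli$(1/2)$ sampling, where $\sigma=1/2$, then $c_1\ge z_\alpha$.*

The variance in (i) can be arbitrarily small, while $c_0$ stays fixed. Hence, if (D) fails, no honest radius satisfies $\sqrt nL_n\to c_1\sigma$ at all these laws, for any finite $c_1$. Together with Theorem 3, this shows that **(D) is necessary and sufficient** for an honest interval that is efficient at all stationary members satisfying (6).

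Part (ii) shows that controlling pairs or longer vectors does not move the thresholds. The proof of (i) hides a change of mean in a rare event, an idea of Bahadur and Savage (1956). Part (iii) is an instance of the bound of Romano and Wolf (2000), included for completeness.

### 2.3 Comparison With Other Results

**Dependence and moments.** The table lists the conditions under which each result attains its constant. Here $\beta'=(q-4)/(4q-4)$.

| Setting | Yuan (2025), Bernstein constant | Theorem 2, Gaussian constant | Theorem 3, Gaussian constant |
|---|---|---|---|
| Bounded variation | $\sum r\tilde\phi_2(r)<\infty$ | $\sum\tilde\phi_1(r)<\infty$, $\tilde\phi_2\to0$ | $\tilde\phi_1(r)=o(r^{-1/2})$ |
| Lipschitz | $q>4$, $\sum r\tau_2(r)^\beta<\infty$, $\sum\tau_1(r)^{\beta'}<\infty$ | $q>2$, $\sum\tau_1(r)^\beta<\infty$, $\tau_2\to0$ | $q>2$, $\tau_1(r)=o(r^{-1/\beta})$ |
| Bounded Lipschitz | $\sum\tau_1(r)<\infty$ and a rate for $\tau_\infty$ | $\sum\tau_1(r)<\infty$, $\tau_2\to0$ | $\tau_1(r)=o(1/r)$ |

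The last column assumes stationarity and (6) for efficiency, though not for coverage. Its rates cannot be weakened.

**Knowledge of the coefficients.** Like Yuan's radii for $\tau$-mixing, formula (2) contains no coefficient. Coefficients enter when it is calibrated to a prescribed level. Some such input is unavoidable, by Theorem 4(i) with $\theta\equiv1$.

**Finite samples.** Our lower-order terms are explicit but conservative, and we do not claim shorter intervals at moderate $n$. One may intersect our interval at error level $\alpha-\alpha_n$ with any other valid interval at error level $\alpha_n$, which preserves honesty.

## 3 Application: Risk of a Forecasting Rule

Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary, with $\tau_\infty\le\bar\tau$ for a known non-increasing $\bar\tau$. A rule based on $w$ past values incurs the losses $X_i=\ell(Z_{i-w},\dots,Z_i)$, where $\ell$ is $L$-Lipschitz for the $\ell^1$ norm. Its risk is $\mathcal R=\mathbb EX_1$. Assume, after rescaling, that $\|X_1-\mathcal R\|_q\le1$. Set
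$$\theta(r)=1\quad(r\le w),\qquad\theta(r)=\min\{1,\ 2(w+1)L\bar\tau(r-w)\}\quad(r>w),\qquad\theta_2=6\theta^\beta.$$

**Corollary 2.** *Let $\alpha<1/4$. Let $\Lambda_n$ be either $L_n^*$ or the radius (2)–(3) with $m=\lceil n^{1/3}\rceil$, computed with $2\alpha$ in place of $\alpha$. Then, for every $n\ge2$,*
$$\mathbb P(\mathcal R\le\bar X_n+\Lambda_n)\ge1-\alpha.$$
*If $\sum_r\bar\tau(r)^\beta<\infty$ and the losses have long-run variance $\sigma^2>0$, then $\sqrt n\,\Lambda_n\xrightarrow{\mathbb P}\sigma\Phi^{-1}(1-\alpha)$.*

For bounded losses, $\beta=1$ and the summability condition is that of Yuan's Theorem 7. That result holds beyond an unspecified sample size and with an additional loss of coverage. At $\alpha=0.05$, its limiting constant is $2.45$, against $1.64$ here.

## 4 Conclusions

Guaranteed coverage over a mixingale class has no first-order cost at its stationary members with a Brownian limit exactly when (D) holds. Under summability and a vanishing pair bound, a block sample variance suffices and stationarity is unnecessary. We have not determined the optimal second-order term, and better calibration at moderate sample sizes remains open.

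## Appendix A. Proofs and Technical Lemmas

### A.1 Technical Lemmas

Let the process belong to $\mathcal P(p,q,\theta)$. Following Gordin (1969), put $\varepsilon_i=\sum_{j=i+1}^n\mathbb E_iY_j$, so that $S_i+\varepsilon_i=\mathbb E_iS_n$ is a martingale starting at zero. Write
$$\varepsilon^*=\max_{0\le i\le n}|\varepsilon_i|,\qquad Y^*=\max_{i\le n}|Y_i|,\qquad T_j=\sum_{i\in B_j}Y_i.$$

**Lemma A.1.** $\mathbb EY^*+\mathbb E\varepsilon^*\le D_n$.

**Lemma A.2.** *Condition (D) implies $D_n=o(\sqrt n)$.*

**Lemma A.3.** *Assume the pair bound $\theta_2$ and put $s^2=\sum_j\mathbb ET_j^2$. Then $\mathbb E(\sum_{i\in A}Y_i)^2\le C|A|$ for $A\subset\{1,\dots,n\}$, and*
$$\mathbb E\Big|\sum_jT_j^2-s^2\Big|\le n\Gamma,\qquad\mathbb E\max_jT_j^2\le n\Gamma.$$

The next lemma is a special case of Theorems VI.6.26 and IX.6.9 of Jacod and Shiryaev (2003); see also Kurtz and Protter (1991).

**Lemma A.4.** *Let $V^n$ be adapted càdlàg step processes on $[0,t_0]$, starting at zero and converging in law to a continuous semimartingale $V$. Assume condition (UT): the variables $\int_0^{t_0}G\,dV^n$, over all $n$ and all elementary predictable $|G|\le1$, form a tight family. Then $(V^n,[V^n])\Rightarrow(V,[V])$. Moreover, if $f$ is bounded and Lipschitz and $u_n\to u$, the solutions of $U^n=u_n+\int f(U^n_-)\,dV^n$ satisfy $(V^n,U^n)\Rightarrow(V,U)$, where $U=u+\int f(U)\,dV$.*

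**Proof of Lemma A.1.** Clearly $\mathbb EY^*\le n^{1/q}$. We group lags dyadically, in the spirit of Peligrad and Utev (2005). With $Y_j=0$ for $j>n$,
$$\varepsilon^*\le\sum_{d\in\mathbb D,\,d\le n}Q_d,\qquad Q_d=\max_{0\le i<n}\sum_{d\le r<2d}|\mathbb E_iY_{i+r}|.$$
Fix $d$ and an admissible $\lambda$, and put $e=e_\lambda$. Interpolation between $L^p$ and $L^q$ gives $\|\mathbb E_{j-d}Y_j\|_{1/e}\le\theta(d)^\lambda$. By Doob's inequality, $R_j=\max_{0\le i\le j-d}|\mathbb E_iY_j|$ satisfies $\|R_j\|_{1/e}\le\theta(d)^\lambda/(1-e)$.

Divide the indices $i$ into at most $2n/d$ windows $[bd,(b+1)d)$. On such a window, the sum defining $Q_d$ is at most $\sum_{(b+1)d\le j<(b+3)d}R_j$. Therefore
$$\mathbb EQ_d\le\|Q_d\|_{1/e}\le(2n/d)^e\,\frac{2d\,\theta(d)^\lambda}{1-e}.$$
Optimize over $\lambda$ and sum over $d$. ∎

**Proof of Lemma A.2.** Let $\gamma=(1/2-1/q)/(1-1/q)$. Implied constants below depend only on $p$ and $q$.

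If $p>2$, the choice $\lambda=1$ bounds the sum in (4) by a constant times
$$n^{1/p}\sum_{d\in\mathbb D,\,d\le n}d^{1/2-1/p}\,\sqrt d\,\theta(d)=o(\sqrt n).$$

If $p\le2$, fix $\epsilon>0$. With $\lambda=0$, the terms $d\le\epsilon n^\gamma$ contribute $O(\epsilon^{1-1/q}\sqrt n)$. It suffices to show that the remaining terms contribute $o(\sqrt n)$.

For $p=2$, take $\lambda=1$. The contribution is $O\big(\sqrt n\sum_{\epsilon n^\gamma<d\le n}\sqrt d\,\theta(d)\big)$. This range is covered by boundedly many intervals $[2^N,2^{2N}]$ with $N\to\infty$, so (D) applies.

For $p<2$, choose $\lambda$ with $1/2<e=e_\lambda<1$. Since $\lambda a=(e-1/q)/(1-2/q)$, we have
$$\gamma(1-e-\lambda a)=\tfrac12-e<0.$$
The contribution is thus $o\big(n^e\sum_{d>\epsilon n^\gamma}d^{1-e-\lambda a}\big)=o(\sqrt n)$, the sum being over $\mathbb D$. ∎

**Proof of Lemma A.3.**

**Step 1** (Covariances). Hölder's inequality and interpolation between $L^1$ and $L^q$ give
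$$\mathbb E|Y_i\,\mathbb E_iY_{i+r}|\le c(r),\qquad r\ge0. \tag{A.1}$$
The first claim follows.

**Step 2** (Large block sums). We adapt the telescoping argument of Dedecker and Rio (2000). Let $R^2=Cn/\sqrt m$ and $f(u)=(|u|-R)_+^2$. Fix a block $B_j$ and put $U_i=S_i-S_{n_{j-1}}$. By convexity,
$$f(T_j)\le\sum_{i\in B_j}f'(U_i)Y_i=\sum_{\substack{b,i\in B_j\\ b\le i}}\big(f'(U_b)-f'(U_{b-1})\big)Y_i.$$
The difference of derivatives is $\mathcal F_b$-measurable. Its absolute value is at most $2|Y_b|\mathbf 1_{A_b}$, where $A_b=\{|U_b|\vee|U_{b-1}|>R\}$. Step 1 gives $\mathbb P(A_b)\le2Cl/R^2\le4/\sqrt m$.

Condition on $\mathcal F_b$ and use either (A.1) or Hölder's inequality. Each summand then has expectation at most $2\min\{c(i-b),(4/\sqrt m)^{1-2/q}\}$. Put $\omega_0=\omega((4/\sqrt m)^{1-2/q})$. Since $(u^2-4R^2)_+\le\frac43f(u)$,
$$\sum_j\mathbb E(T_j^2-4R^2)_+\le\tfrac83n\omega_0. \tag{A.2}$$
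In particular, $\mathbb E\max_jT_j^2\le4R^2+\frac83n\omega_0\le n\Gamma$.

**Step 3** (Concentration). Split $T_j^2=\min\{T_j^2,4R^2\}+(T_j^2-4R^2)_+$. Orthogonality of martingale differences for the first part and (A.2) for the second yield
$$\mathbb E\Big|\sum_j\big(T_j^2-\mathbb E_{n_{j-1}}T_j^2\big)\Big|\le\sqrt{4R^2Cn}+\tfrac{16}3n\omega_0=\frac{2Cn}{m^{1/4}}+\tfrac{16}3n\omega_0.$$
For $i=n_{j-1}+d$, the pair bound and (A.1) give
$$\big\|\mathbb E_{n_{j-1}}[Y_iY_{i+r}]-\mathbb E[Y_iY_{i+r}]\big\|_1\le\min\{\theta_2(d),2c(r)\}.$$
Hence $\sum_j\|\mathbb E_{n_{j-1}}T_j^2-\mathbb ET_j^2\|_1\le4m\sum_{d\le l}\omega(\theta_2(d))$. Adding the two bounds and using $m\le2n/l$ completes the proof. ∎

### A.2 Proof of Results in Section 2

**Proof of Theorem 1.**

**Step 1** (One increment). Let $v=(s+\rho)^2$, $w=v+\rho^2$ and
$$u(x,y)=\Phi\Big(\frac{x-z\sqrt w}{\sqrt{w-y}}\Big),\qquad0\le y\le v.$$
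Then $u_y=-u_{xx}/2$, $u(0,0)=\bar\Phi(z)$ and $0\le u_x\le0.4/\rho$.

Suppose that $|\zeta|\le\rho$ and $y+\zeta^2\le v$. The function $g(r)=u(x+r,y+r^2)$ satisfies $g''=-2ru_{xxx}+r^2u_{xxxx}$. For $|r|\le|\zeta|$, we have $r^2\le w-y-r^2$. Since $\|\varphi''\|_\infty\le0.4$ and $\|\varphi'''\|_\infty\le0.6$, it follows that
$$|g''(r)|\le1.4|r|(w-y-r^2)^{-3/2}.$$
Taylor's formula now gives
$$g(\zeta)-g(0)\le u_x(x,y)\zeta+1.4|\zeta|\Big(\frac1{\sqrt{w-y-\zeta^2}}-\frac1{\sqrt{w-y}}\Big). \tag{A.3}$$

**Step 2** (Telescoping). Let $\kappa$ be the first $i\le n$ with $|\zeta_i|>\rho$ or $[M]_i>v$, and let $\kappa=n+1$ if there is none. The martingale transform
$$N=\sum_{i\le\kappa\wedge n}u_x(M_{i-1},[M]_{i-1})\zeta_i$$
has mean zero. Sum (A.3) over $i<\kappa$, and bound a possible last term of $N$ by $0.4J/\rho$. This gives
$$0\le u(M_{\kappa-1},[M]_{\kappa-1})\le\bar\Phi(z)+N+1.8J/\rho.$$

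**Step 3** (Conclusion). Let $E$ be the event in the theorem. On $E\cap\{J\le\rho\}$, we have $\kappa=n+1$, $\sqrt w\le s+2\rho$ and $w-[M]_n\le4\rho s+5\rho^2$. Hence $u(M_n,[M]_n)\ge\Phi(t)$ there. In all cases,
$$\mathbf 1_E\le u(M_{\kappa-1},[M]_{\kappa-1})+\bar\Phi(t)+J/\rho.$$
Take expectations and use Step 2. ∎

**Proof of Corollary 1.** Let $s^2$ be the predictable quadratic variation; the case $s=0$ is trivial. Orthogonality gives $\mathbb E([M]_n-s^2)^2\le b^2s^2$, so $\mathbb E|\sqrt{[M]_n}-s|\le b$. Thus $|\sqrt{[M]_n}-s|\le\rho$ outside an event of probability at most $b/\rho$. Apply Theorem 1 and substitute $s\le\sqrt{[M]_n}+\rho$. ∎

**Proof of Proposition 1.** Put $f=h-\mu$. For (i), Yuan's Lemma A.6 bounds the deviation of a conditional expectation from its mean by $\|f\|_{TV}\tilde\phi_1(r)$ for $f(Z_j)$, and by $(\|f\|_{TV}^2+2\|f\|_\infty\|f\|_{TV})\tilde\phi_2(r)$ for $f(Z_j)f(Z_k)$. Here $\|f\|_\infty\le\|f\|_{TV}=V$.

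For (ii), the bound on $\theta$ follows from Definition 2. Let $f_R$ be $f$ clipped to $[-R,R]$. The conditional expectation of $f_R(Z_j)f_R(Z_k)$ is within $2RL\tau_2(r)$ of its mean in $L^1$, also when $j=k$. For $q=\infty$, take $R=1$. For $q<\infty$, Hölder's inequality shows that clipping changes the product by at most $2R^{2-q}$ in $L^1$. The total is at most $2RL\tau_2(r)+4R^{2-q}$. Take $R=(L\tau_2(r))^{-1/(q-1)}$, or let $R\to\infty$ if $L\tau_2(r)=0$. ∎

**Proof of Theorem 2.**

**Step 1** (Reduction to Theorem 1). Let $\zeta_j=T_j-\mathbb E_{n_{j-1}}T_j$, $A=\sum_j|\mathbb E_{n_{j-1}}T_j|$ and $\rho=x\sqrt n$. Then $\mathbb EA\le m\sum_{r\le l}\theta(r)$. With $s$ as in Lemma A.3, we obtain $\mathbb E\max_j|\zeta_j|\le\sqrt n\Delta_n$. By Markov's inequality, the event
$$G=\Big\{A+\Big|\big(\textstyle\sum_jT_j^2\big)^{1/2}-s\Big|\le\rho\Big\}$$
has probability at least $1-\Delta_n/x$.

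On $G$, we have $|\sqrt{[M]_m}-s|\le\rho$ and $S_n\le M_m+\rho$. Thus, outside an event of probability at most $\bar\Phi(z)+\bar\Phi(t)+4\Delta_n/x$, the event $G$ occurs and
$$S_n\le z(s+2\rho)+t\sqrt{4\rho s+5\rho^2}+\rho. \tag{A.4}$$

**Step 2** (Proof of (i)). Put $\hat s=\sqrt n\hat\sigma_n$ and $e=\sqrt{2/m}$. Since $\sum_j|B_j|^2\le2n^2/m$, the triangle inequality gives
$$\Big|\big(\textstyle\sum_jT_j^2\big)^{1/2}-\hat s\Big|\le e|S_n|. \tag{A.5}$$
If $G$ occurs and $S_n>0$, then $s\le\hat s+\rho+eS_n$. Consequently,
$$\sqrt{4\rho s+5\rho^2}\le2\sqrt{\rho\hat s}+3\rho+2\sqrt{\rho eS_n}\le2\sqrt{\rho\hat s}+4\rho+eS_n.$$
Inserting both bounds into (A.4) gives $S_n\le nL_n$. The other tail follows by changing signs.

**Step 3** (Proof of (ii)). The constant $C$ stays bounded, and $\omega(u)\to0$ as $u\to0$, uniformly in $n$. Also $\sum_r\theta(r)<\infty$, $l\to\infty$ and $m=o(\sqrt n)$. Hence $\Delta_n\to0$.

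Eventually $x=4\delta$, $\delta\ge m^{-1/16}$ and $t^2\le2\log(1/\delta)$. Therefore $z\to z_\alpha$, $t^2x\to0$ and $t^2/m\to0$. Lemma A.3, (A.5) and (A.1) yield
$$\mathbb E\Big|\hat\sigma_n-\frac s{\sqrt n}\Big|\le\sqrt\Gamma+\sqrt{2C/m},\qquad\Big|\frac{s^2}n-\sigma_n^2\Big|\le2\sum_{r\ge1}c(r)\min\Big\{1,\frac{mr}n\Big\}.$$
Both bounds vanish and do not depend on the process. Since $\sigma_n^2\le C$, the claim follows from (2). ∎

**Proof of Theorem 3.** Write $\bar K_i$ for $K_i$ clipped to $[0,1]$, and say that $\nu$ is *rejected* if $K_n(\nu)\ge1$.

**Step 1** (Monotonicity). Since $\psi'=-\Phi^{-1}$, each $g=g_j$ is positive and concave. Hence $g(u)/u$ is non-increasing and $g(u)/(1-u)$ is non-decreasing. Let $F(u,y)$ be $u+g(u)y$ clipped to $[0,1]$. Then
$$F=u\Big(1+\frac{yg(u)}u\Big)_+\quad(y\le0),\qquad1-F=(1-u)\Big(1-\frac{yg(u)}{1-u}\Big)_+\quad(y\ge0).$$
So $F$ is non-decreasing in both arguments.

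Let $\nu'<\nu$. If $\bar K(\nu')\ge\bar K(\nu)$ at the start of a block, this order persists through the block, up to and including the first time either process is frozen. At that time, $\bar K(\nu')=1$ or $\bar K(\nu)=0$, so the order holds from then on. By induction, the rejected candidates form a lower half-line. Candidates of large absolute value are decided by the first bet, so $\underline\mu$ is finite.

**Step 2** (Proof of (i)). Write $K_i-K_{i-1}=G_i(X_i-\nu)$. The stake $G_i\in[0,H]$ is $\mathcal F_{i-1}$-measurable. Within a block, it is constant until freezing and zero afterwards. Decompose
$$Y_i=\zeta_i+\varepsilon_{i-1}-\varepsilon_i,\qquad\zeta_i=\mathbb E_iS_n-\mathbb E_{i-1}S_n.$$
Telescoping within blocks shows that, over any interval of indices,
$$\Big|\sum_iG_i(Y_i-\zeta_i)\Big|\le2mH\varepsilon^*. \tag{A.6}$$
For $\nu=\mu$, the overshoot below zero is at most $HY^*$, so $\mathbf 1\{K_n\ge1\}\le K_n+HY^*$. By Lemma A.1,
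$$\mathbb P(\mu\text{ is rejected})\le\frac\alpha2\Big(1-\frac1m\Big)+2mHD_n=\frac\alpha2.$$
If $\bar X_n-\mu>L_n^*$, then $\mu<\underline\mu$, so $\mu$ is rejected by Step 1. The other tail is symmetric.

**Step 3** (Condition (UT) and the pilot). Assume the hypotheses of (ii). By Lemma A.2, $m\to\infty$ and eventually $m^3D_n\le\sqrt n$. In particular, $H\sqrt{n/m}\to\infty$ and $k\sim n/\sqrt m\to\infty$.

Let $(N,m')$ be either $(n,m)$ or $(k,m_0)$. In both cases $m'D_n/\sqrt N\to0$. We claim that the variables
$$N^{-1/2}\sum_{j\le m'}\eta_jT_j, \tag{A.7}$$
with $\eta_j$ being $\mathcal F_{n_{j-1}}$-measurable and $|\eta_j|\le1$, form a tight family.

Replacing $Y_i$ by $\zeta_i$ changes (A.7) by at most $2m'\varepsilon^*/\sqrt N$, which vanishes in $L^1$. Let $\kappa$ be the first time $|S_i|>A\sqrt N$, capped at $N$. Then $\mathbb E|S_\kappa+\varepsilon_\kappa|\le A\sqrt N+D_n$. By Burkholder (1966), a transform of a martingale by predictable multipliers bounded by one exceeds $y$ in absolute value with probability at most $c/y$ times the terminal $L^1$ norm, where $c$ is absolute. Hence (A.7) exceeds $A^2+1$ in absolute value with probability at most
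$$\mathbb P\Big(\max_{i\le N}|S_i|>A\sqrt N\Big)+\frac cA+o(1),$$
uniformly in $(\eta_j)$. By (6), the claim follows.

Apply Lemma A.4 to $t\mapsto S_{n_{\lfloor m_0t\rfloor}}/\sqrt k$. It gives $k^{-1}\sum_{j\le m_0}T_j^2\to\sigma^2$ in probability. Centring changes the square root of this quantity by at most $|S_k|\sqrt l/k=o_{\mathbb P}(1)$. Therefore $\tilde\sigma\xrightarrow{\mathbb P}\sigma$.

**Step 4** (The limit of the wealth). Fix $h\in\mathbb R$ and $t_0\in(0,1)$. Let $\nu_n=\mu-h\sigma/\sqrt n$ and, for $t\le t_0$,
$$V^n_t=\sum_{m_0<j\le mt}\frac{\sum_{i\in B_j}(X_i-\nu_n)}{\max\{\tilde\sigma,\sigma/2\}\sqrt{n-n_{j-1}}}.$$
The weights are predictable and uniformly $O(n^{-1/2})$, and the drift has bounded variation. So $V^n$ satisfies (UT) by Step 3. By (6) and summation by parts, it converges, jointly with the partial-sum process, to
$$V_t=\int_0^t(1-s)^{-1/2}(dW_s+h\,ds).$$
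Itô's formula shows that
$$U_t=\Phi\Big(\frac{W_t+ht-z_\alpha}{\sqrt{1-t}}\Big)$$
solves $dU=\psi(U)\,dV$ with $U_0=\alpha/2$.

Apply Lemma A.4 with $u_n=K_k$ and a bounded Lipschitz $f$ that equals $\psi$ on $[\epsilon,1-\epsilon]$. The limiting solution is a function of $V$, so the convergence is also joint with the partial-sum process. That solution equals $U$ on the event that $U$ stays in $(\epsilon,1-\epsilon)$ up to $t_0$. The probability of this event tends to one as $\epsilon\to0$.

While the discrete solution stays in $(\epsilon,1-\epsilon)$, it agrees with (5) at the block ends, outside an event of vanishing probability. Indeed, the cap is inactive because $H\sqrt n\to\infty$, and the largest oscillation within a block is $o_{\mathbb P}(1)$ by (6). Letting $\epsilon\to0$, we obtain, with $i_0=n_{\lfloor mt_0\rfloor}$,
$$\Big(\frac{S_n}{\sigma\sqrt n},\ \bar K_{i_0}(\nu_n)\Big)\Rightarrow(W_1,U_{t_0}). \tag{A.8}$$

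**Step 5** (The end of the sample). Let $l'=\lceil\sqrt{n/m}/H\rceil$ and $n'=n_{m-1}+l'$. Then
$$l'\to\infty,\qquad l'=o(n/m),\qquad H\sqrt{l'}\to\infty,\qquad Hl'/\sqrt n\to0.$$
In particular, $n'\le n$ eventually. If the wealth is not frozen by time $n'$, then
$$H\Big|\sum_{n_{m-1}<i\le n'}(X_i-\nu_n)\Big|<1.$$
By stationarity and (6), this event has vanishing probability. Hence the indicator $\chi$ that $\nu_n$ is rejected equals $\bar K_{n'}(\nu_n)$ with probability tending to one.

On the event $\{\tilde\sigma\ge\sigma/2\}\in\mathcal F_{i_0}$, the drift of the wealth between $i_0$ and $n'$ is at most
$$\frac{|h|\sigma}{\sqrt n}\Big(\sum_{j>\lfloor mt_0\rfloor}\frac{0.8\,|B_j|}{\sigma\sqrt{n-n_{j-1}}}+Hl'\Big)\le2|h|\sqrt{1-t_0}+o(1)$$
in absolute value. The martingale part has conditional mean zero. The remainder (A.6) and the overshoots, which are at most $H(Y^*+|h|\sigma/\sqrt n)$, vanish in $L^1$. With $P=\bar K_{i_0}(\nu_n)$, we get
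$$\limsup_n\mathbb E|\mathbb E_{i_0}\chi-P|\le2|h|\sqrt{1-t_0}.$$

Since $\chi\in\{0,1\}$, we have $|\chi-P|=2P(1-P)+(\chi-P)(1-2P)$. Put $\Xi_n=z_\alpha-S_n/(\sigma\sqrt n)$. Together with (A.8), this gives
$$\limsup_n\mathbb E\big|\chi-\mathbf 1\{h>\Xi_n\}\big|\le2\mathbb E[U_{t_0}(1-U_{t_0})]+2|h|\sqrt{1-t_0}+\mathbb E\big|U_{t_0}-\mathbf 1\{W_1+h>z_\alpha\}\big|.$$
As $t_0\uparrow1$, we have $U_{t_0}\to\mathbf 1\{W_1+h>z_\alpha\}$ almost surely. The left-hand side is therefore zero.

**Step 6** (Proof of (ii)). Let $h_n=\sqrt n(\mu-\underline\mu)/\sigma$. By Step 1, rejection of $\nu_n$ implies $h_n\le h$, and non-rejection implies $h_n\ge h$. Apply Step 5 on a fine finite grid of values of $h$. Since $\Xi_n$ is tight, we obtain $h_n-\Xi_n\xrightarrow{\mathbb P}0$. Equivalently, $\sqrt n(\bar X_n-\underline\mu)\xrightarrow{\mathbb P}z_\alpha\sigma$. The same argument applies to $\overline\mu$. ∎

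**Proof of Theorem 4.**

**Step 1** (A rare perturbation). Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. in $[0,1/2]$, and put $\epsilon=1/2-\alpha$. Independently, let $(b_i)_{i\in\mathbb Z}$ be i.i.d. Bernoulli with parameter $\epsilon/(2n)$. For $d\le n$, put $A_i^d=\max_{i-d<j\le i}b_j$. Then
$$\frac{\epsilon d}{4n}\le\mathbb EA_i^d\le\frac dn,\qquad\|A_i^d-\mathbb EA_i^d\|_u\le2(d/n)^{1/u}\quad(1\le u\le\infty).$$
Fix $k\in\mathbb D$ with $k\le n$. Let $\vartheta(d)=\min\{\theta(d),(k/n)^{1/p-1/q}\}$ for $d\le n$, and $\vartheta(d)=0$ for $d>n$. With sums over $d\in\mathbb D\cap[k,n]$, define
$$X_i=\xi_i+\sum_dh_dA_i^d,\qquad h_d=\tfrac14(n/d)^{1/p}\big(\vartheta(d)-\vartheta(2d)\big).$$
This process is stationary and finitely dependent, and
$$\|Y_i\|_q\le\tfrac12+\tfrac12(n/k)^{1/p-1/q}\vartheta(k)\le1.$$
For $d\le r$, the variable $A^d_{i+r}$ is independent of the past up to time $i$. Hence
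$$\|\mathbb E_iY_{i+r}\|_p\le\tfrac12\sum_{d>r}\big(\vartheta(d)-\vartheta(2d)\big)\le\theta(r).$$
So the process belongs to $\mathcal P(p,q,\theta)$. Its mean exceeds $\mathbb E\xi_1$ by
$$\eta\ge\frac\epsilon{16}\sum_d(d/n)^{1-1/p}\big(\vartheta(d)-\vartheta(2d)\big)\ge\frac\epsilon{16}(k/n)^{1-1/p}\vartheta(k). \tag{A.9}$$

**Step 2** (Two means in one interval). With probability at least $1-\epsilon$, all $b_j$ with $-n<j\le n$ vanish. Then $X_i=\xi_i$ for $1\le i\le n$. By honesty at both processes, $I_n(\xi_1,\dots,\xi_n)$ contains both means with probability at least $1-2\alpha-\epsilon=\epsilon$. On that event, $|I_n|\ge\eta$.

**Step 3** (Proof of (i)). Implied constants below depend only on $\alpha$, $p$ and $q$.

- If $p>2$, take $n=k$. Then (A.9) gives $\sqrt n\,\eta\gtrsim\min\{\sqrt k\,\theta(k),1\}$.
- If $p<2$, take $n=\lceil k^{1/\gamma}\rceil$, with $\gamma$ as in the proof of Lemma A.2. Then $(k/n)^{1-1/q}\asymp n^{-1/2}$ and $(k/n)^{1/p-1/q}\asymp k^{-a}$. Hence $\sqrt n\,\eta\gtrsim\min\{k^a\theta(k),1\}$.
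- If $p=2$, take $n=k^2$, so that $\vartheta(d)\ge\min\{\theta(d),d^{-1/2}\}$ for $k\le d\le n$. Summation by parts in (A.9) gives
$$\sqrt n\,\eta\ge\frac\epsilon{16}(1-2^{-1/2})\sum_d\sqrt d\,\vartheta(d)\gtrsim\min\Big\{\sum_{d\in\mathbb D\cap[k,k^2]}\sqrt d\,\theta(d),\ 1\Big\}.$$

If (D) fails, the relevant bound stays away from zero along infinitely many $k\in\mathbb D$. For $p\ne2$, this uses the monotonicity of $\theta$. Since $\eta$ does not depend on the law of $\xi_1$, Step 2 proves (i).

**Step 4** (Proof of (ii)). For $p=1$, replace $(b_j)_{j\le i}$ by independent copies. This produces a copy $(X_j')_{j\ge i+r}$ of the future that is independent of the past, with
$$\mathbb E|X_j-X_j'|\le\sum_{d>r}\frac{2h_dd}n\le\theta(r).$$
Thus $\tau_\infty\le\theta$, and the preceding steps apply.

For $p=q=\infty$, use instead $X_i=\xi_i+\frac12A_i^nC_i$. Here the $C_i$ are i.i.d. Bernoulli with parameter $u=\min\{\theta(n),1\}/4$, independent of everything else. Both conditionally on the past and unconditionally, a future pair of $X$'s differs from the corresponding pair of $\xi$'s with probability at most $2u$. So $\tilde\phi_2(r)\le4u\le\theta(r)$ for $r<n$, and $\tilde\phi_2(r)=0$ for $r\ge n$. The process takes values in $[0,1]$ and belongs to the class by Proposition 1(i). Its mean is shifted by at least $\epsilon\min\{\theta(n),1\}/32$, and Step 2 applies again.

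**Step 5** (Proof of (iii)). Let $\mathbb P_h$ denote i.i.d. Bernoulli sampling with mean $\frac12+h/(2\sqrt n)$. Write the midpoint of $I_n$ as $\frac12+\hat h/(2\sqrt n)$, with $\hat h=0$ if $I_n$ is empty or unbounded. By contiguity, the assumed bound on $|I_n|$ holds with $\mathbb P_h$-probability tending to one. Honesty then gives
$$\limsup_n\mathbb P_h(|\hat h-h|>c_1)\le\alpha\qquad\text{for every }h.$$
The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states here that
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}\ \mathbb P_h(|\hat h-h|>c_1)\ge2\bar\Phi(c_1).$$
Hence $c_1\ge z_\alpha$. ∎

### A.3 Proof of Results in Section 3

**Proof of Corollary 2.** A $1$-Lipschitz function of one loss is an $L$-Lipschitz function of $w+1$ observations. A $1$-Lipschitz function of two losses is a $2L$-Lipschitz function of at most $2(w+1)$ observations. The coefficients of the loss sequence therefore satisfy
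$$\tau_1(r)\le\tau_2(r)\le2(w+1)L\bar\tau(r-w),\qquad r>w.$$
By Proposition 1(ii) and the trivial bounds, the stated $\theta$ and $\theta_2$ are valid. Coverage follows from part (i) of Theorems 2 and 3.

Suppose that $\sum_r\bar\tau(r)^\beta<\infty$. Then $\sigma_n^2\to\sigma^2$ by (A.1), and Theorem 2(ii) treats the closed-form radius.

For $L_n^*$, monotonicity gives $\theta(r)=o(r^{-1/\beta})$, which is (D) for $p=1$. Since $\tau_\infty\to0$, covariances of bounded Lipschitz functions of finitely many coordinates vanish as their separation grows. Such functions are dense in $L^2$, so the process is ergodic. The bound (A.1) also holds with conditioning on $\sigma(Z_j:j\le0)$, so $\sum_{r\ge0}Y_0\,\mathbb E[Y_r\mid Z_j,\,j\le0]$ converges in $L^1$. For a centred, square-integrable, stationary ergodic sequence, this implies (6) with the long-run variance (Dedecker and Rio, 2000, Theorem 1). Theorem 3(ii) completes the proof. ∎
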